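# Instance-Optimal Decisions from Noisy Quantile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution with increasing failure rate (IFR) is observed through $N$ binary comparisons at finitely many knots, and an operational decision must follow. Chan, Chen, Fernandes, and Maaz (2026) fit the distribution by maximum likelihood and optimize against the fit. We ask for the best decision that the data allow. Our benchmark is an oracle who knows which IFR distributions are statistically close to the truth and minimizes worst-case regret over them. We show that one ambiguity set, the IFR distributions whose log-likelihood is within $O(\log N)$ of the maximum, matches this oracle. It does so for every distribution, every design, and every decision problem that compares actions through boundedly many cdf values. Pricing is such a problem, and the resulting price is instance optimal up to a logarithmic factor in sample size. The maximum likelihood price, by contrast, can have regret $N^{-1/4}$ where $N^{-1/2}\log N$ is attainable. For preventive maintenance, every rule misses the oracle by a polynomial factor on some instance. The positive results extend to decreasing and generalized failure rates and, with another ambiguity set, to regular distributions and adaptively collected data.

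*Key words:* current status data, minimax regret, instance optimality, estimate-then-optimize

## 1. Introduction

Firms often learn about a distribution only by testing whether its realizations exceed a few thresholds. They then have to act on what they have learned, as in the following settings.

**Example 1 (Revenue Management).** A seller has recorded purchases at several past prices, some used far more often than others. Comparing two candidate prices requires two values of the valuation cdf.

**Example 2 (Healthcare).** A trial records responses at a few doses. The recommended dose should balance the response probability against a known burden of treatment. Comparing two doses again requires two cdf values.

**Example 3 (Reliability).** An operator inspects machines at set ages and chooses when to replace them. Comparing two replacement ages requires expected cycle lengths, which are integrals of the survival function.

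Chan et al. (2026) call such observations *noisy quantile data*. They show that the IFR maximum likelihood estimator is computable by convex optimization, and they bound the regret of plug-in decisions by its sup-norm error. Their motivation is that a single fitted object can serve many decisions. This leaves open how good the decisions could be, and whether any single object achieves that quality.

A worst-case rate would not settle the matter. The value of a data set depends on where the knots lie, how often each was sampled, and how the distribution bends near the best action. We therefore seek guarantees for each distribution and each design separately. Our contributions are:

1. *Decision Framework.* We replace the fitted cdf by a likelihood ambiguity set of logarithmic radius. Worst cases over this set reduce to finite convex feasible regions (Section 3).

2. *Theoretical Guarantees.* At any few points, the set contains the true cdf values and contains only values of distributions statistically close to the truth. It therefore matches the oracle for all decisions like those in Examples 1 and 2. A lower bound shows that the oracle is the right benchmark for scalar decisions (Section 4).

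3. *Additional Failure-Rate Properties.* We treat decreasing and generalized failure rates, regular distributions, and adaptive data collection (Section 5).

4. *Case Studies.* We obtain instance-optimal prices and show that the plug-in price can be polynomially worse. We then prove that no rule matches the oracle in Example 3 (Section 6).

All proofs are in the electronic companion.

### 1.1. Related Literature

**Estimating Shape-Constrained Distributions.** Dümbgen et al. (2004) and Chu et al. (2026) study concave and log-concave cdfs under interval censoring. The former use local perturbations with a few linear pieces, an idea that our exchange lemma develops. Benchmarks based on a modulus of continuity go back to Donoho and Liu (1991). For Gaussian convex regression with white noise or equispaced designs, function-specific versions are attained for a function value by Cai et al. (2013) and Cai and Low (2015), and for the minimizer and minimum by Cai et al. (2024). Each of those procedures is built for one functional.

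Banerjee and Wellner (2001) and Doss (2019) study asymptotic likelihood ratio inference at one point under monotonicity and concavity. Chardon et al. (2026) give finite-sample likelihood ratio bounds for arbitrary designs in parametric logistic regression. The interval tests of Section 5.2 follow the multiscale approach of Dümbgen (2003).

**Data-Driven Optimization.** Allouah et al. (2023) solve robust pricing given one conversion rate or an interval containing it. Bahamou et al. (2026) allow many exact conversion rates and examine noisy ones numerically. Marla et al. (2026) obtain learning rates for minimax-regret reserve prices when bids above a past reserve are observed exactly. Ambiguity sets defined by goodness of fit appear in Wang et al. (2016) and, with shape constraints, in Hu et al. (2019). Lam (2019) and Duchi et al. (2021) show that empirical divergence balls can give asymptotically valid bounds without containing the true distribution.

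**This paper.** To our knowledge, this is the first instance-optimality guarantee for decisions from noisy quantile data under arbitrary designs. It requires no smoothness and no bound on the density.

## 2. Problem Definition

Let $\mathcal F$ be the set of continuous cdfs on $[l,u]$ with $F(l)=0$, $F(u)=1$, and $F<1$ on $[l,u)$, for which $t_F:=\ln(1-F)$ is concave. The unknown cdf is $F_0\in\mathcal F$, and $t_0:=t_{F_0}$.

A *design* consists of knots $l<x_1<\dots<x_k<u$ and sample sizes $n_i\ge1$. Put $N=\sum_i n_i$ and $\underline n=\min_i n_i$. We observe independent $y_i\sim\mathrm{Binomial}(n_i,F_0(x_i))$. With $0\ln0=0$, the log-likelihood is
$$
\ell(F)=\sum_i\ell_i(t_F(x_i)),\qquad \ell_i(\tau)=y_i\ln(1-e^{\tau})+(n_i-y_i)\tau .
$$
Each $\ell_i$ is concave. A *run* is a set of consecutive knots.

A decision problem is a set of actions with a loss $L(a,F)$. Write $F|_B$ for the restriction of $F$ to $B\subset[l,u]$, and use the same notation for sets of cdfs. The loss is **$m$-local** if, for some function $\lambda$,
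$$
L(a,F)=\sup_{|B|\le m}\lambda(a,B,F|_B).
$$
If each action's payoff depends on $j$ cdf values, then its absolute and relative regrets are $2j$-local. Examples 1 and 2 are thus 2-local. Sup-norm estimation error is 1-local.

We measure statistical closeness by squared Hellinger distance:
$$
H(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad D(F,G)=\sum_i n_iH\big(F(x_i),G(x_i)\big).
$$
Both $\sqrt H$ and $\sqrt D$ satisfy the triangle inequality. Also, $H(p,\cdot)$ is convex and $(p-q)^2/2\le H(p,q)\le|p-q|$. Our **oracle benchmark** is
$$
V(F_0,r)=\inf_a\sup_{G\in\mathcal B(F_0,r)}L(a,G),\qquad \mathcal B(F_0,r)=\{G\in\mathcal F:D(F_0,G)\le r\}.
$$
At $r=0$, this is the robust problem with exact quantiles, of the kind studied by Allouah et al. (2023) and Bahamou et al. (2026). A positive $r$ admits the distributions that sampling noise makes hard to exclude.

## 3. A Tractable Solution Framework

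Let $\ell^*=\sup_{F\in\mathcal F}\ell(F)$, and define the ambiguity set
$$
\mathcal A(r)=\{G\in\mathcal F:\ell(G)\ge\ell^*-r\}.
$$
The change of variables in Chan et al. (2026) gives it a finite description.

**Lemma 1 (Convexity).** *Let $l=z_0<z_1<\dots<z_K<u$ include all knots. The vectors $(t_G(z_j))_j$ with $G\in\mathcal A(r)$ are exactly the vectors $\tau$ with $\tau_0=0\ge\tau_1$, non-increasing slopes $(\tau_{j+1}-\tau_j)/(z_{j+1}-z_j)$, and log-likelihood at least $\ell^*-r$. They form a convex set.*

**Algorithm 1 (Minimax Regret over the Likelihood Set).**
*Input:* the data, an $m$-local loss, and $\delta\in(0,1)$.

1. Compute $\ell^*$ from the convex program of Chan et al. (2026).
2. Set $r=C_0m\ln(2N/\delta)$, where $C_0$ is the constant in Theorem 1.
3. Define the certificate $\bar L(a)=\sup_{G\in\mathcal A(r)}L(a,G)$.
4. Return a minimizer $\hat a$ of $\bar L$, together with $\bar L(\hat a)$.

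If the minimum is not attained, an $\varepsilon$-minimizer adds $\varepsilon$ to the guarantees below.

**Remark 1 (Size of the Radius).** The set $\mathcal A(r)$ need not contain $F_0$. When the shape constraints are slack and the $n_i$ are large, $2(\ell^*-\ell(F_0))$ is approximately $\chi^2_k$. Covering $F_0$ would then take a radius of order $k$.

## 4. Theoretical Guarantees

We first compare the ambiguity set with the oracle's neighborhood. We then turn the comparison into a guarantee for decisions.

### 4.1. A Sandwich Theorem

The first ingredient is deterministic. Any two IFR cdfs can trade their values at a few points by a modification of low complexity.

**Lemma 2 (Exchange).** *Let $F_0,F_1\in\mathcal F$, $m\ge1$, and $|B|\le m$. There are $G_0,G_1\in\mathcal F$ such that, with $\psi=t_{F_0}+t_{F_1}-t_{G_1}$:*

*(a) $G_0=F_1$ and $G_1=F_0$ on $B$;*

*(b) at each knot, the sequence $t_{F_0},t_{G_0},\psi,t_{F_1}$ is monotone;*

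*(c) the knots split into at most $400m$ runs, on each of which $\psi-t_{F_0}$ is monotone and does not change sign.*

The second ingredient shows that monotone modifications cannot overfit. The logarithmic order is familiar from isotonic regression with homoscedastic noise (Zhang 2002). Here the information may vary arbitrarily across knots.

**Lemma 3 (Monotone Perturbations).** *There is a universal $C_1$ such that the following holds with probability at least $1-\delta$. For every run $I$ and every $\psi\in(-\infty,0]^I$ such that $\psi_i-t_0(x_i)$ is monotone and does not change sign,*
$$
\sum_{i\in I}\Big[\ell_i(\psi_i)-\ell_i(t_0(x_i))+10^{-3}n_iH\big(F_0(x_i),1-e^{\psi_i}\big)\Big]\le C_1\ln(2N/\delta).
$$

**Theorem 1 (Sandwich).** *There is a universal $C_0$ with the following property. For every design, every $F_0\in\mathcal F$, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
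$$
F_0|_B\ \in\ \mathcal A(r)|_B\ \subseteq\ \mathcal B(F_0,2000r)|_B
$$
*simultaneously for all $m\ge1$, all $|B|\le m$, and all $r\ge C_0m\ln(2N/\delta)$.*

The points of $B$ need not be knots, and they may depend on the data.

### 4.2. Decision Quality

**Theorem 2 (Oracle Inequality).** *On the event of Theorem 1, for every $m$ and every $m$-local loss, Algorithm 1 satisfies*
$$
L(\hat a,F_0)\le\bar L(\hat a)\le V\big(F_0,\ 2000\,C_0m\ln(2N/\delta)\big).
$$

The benchmark appears with leading constant one and no additive term. Since the event does not involve the loss, the decision problem may be chosen after seeing the data.

Call a problem *scalar* if its actions form a compact set $A\subset\mathbb R$ and every sublevel set of $L(\cdot,G)$ is the intersection of $A$ with a closed interval. For such problems, the benchmark is also a lower bound.

**Proposition 1 (Lower Bound).** *Consider a scalar problem. Let $0\le\rho\le\underline n/8$ and $\varepsilon<V(F_0,\rho)$. There are $G_1,G_2\in\mathcal B(F_0,\rho)$ such that every, possibly randomized, rule $\tilde a$ satisfies*
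$$
\max_{j=1,2}\ \mathbb P_{G_j}\big(L(\tilde a,G_j)>\varepsilon\big)\ge\tfrac14e^{-16\rho}.
$$

**Corollary 1 (Instance Optimality).** *Consider a scalar $m$-local problem, and let $0<\rho\le\underline n/8$. Suppose some rule has loss at most $\varepsilon$ with probability above $1-\frac14e^{-16\rho}$ under every $G\in\mathcal B(F_0,\rho)$. Let $K$ be a positive integer with $K\rho\ge2000\,C_0m\ln(2KN/\delta)$. Then Algorithm 1, given $Kn_i$ observations at each knot, has loss at most $\varepsilon$ with probability at least $1-\delta$ under $F_0$.*

The competing rule may be tailored to $F_0$. For fixed $m$, two choices of $\rho$ are useful.

- With $\rho=1/8$, every rule with 97% confidence is matched using $K=O(\ln(2N/\delta))$.
- If $\delta\le\min\{1/N,1/16\}$ and $\underline n\ge\ln(1/\delta)$, take $\rho=\ln(1/\delta)/32$. Every rule with confidence above $1-\delta$ is then matched using a constant $K$.

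## 5. Additional Failure-Rate Properties

We now replace the concavity of $t_F$ in the definition of $\mathcal F$ by other restrictions, and we allow $u=\infty$.

### 5.1. Decreasing and Generalized Failure Rates

A cdf on $[0,\infty)$ has decreasing failure rate (DFR) if $t_F$ is convex. For $l\ge0$, a cdf has increasing generalized failure rate (IGFR) if $t_F$ is concave as a function of $\ln x$.

**Proposition 2 (DFR and IGFR).** *Theorems 1 and 2 hold for each of these classes with the same constants.*

### 5.2. Regular Distributions and Adaptive Data

A cdf is *regular* if $-1/(1-F)$ is concave. The likelihood is not concave in this variable, so we use interval tests instead. These also accommodate data generated by a learning algorithm.

Suppose that each of the $N$ observations is a fresh draw, compared with a knot chosen from a fixed menu of $k$ knots on the basis of earlier outcomes. Let $n_i\ge0$ be the realized counts, and use them to define $D$. For a run $I$ with $n_I=\sum_{i\in I}n_i>0$, set $\bar y_I=\sum_{i\in I}y_i/n_I$ and $\bar G_I=\sum_{i\in I}n_iG(x_i)/n_I$. Define
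$$
\mathcal A'=\{G\in\mathcal F:n_IH(\bar y_I,\bar G_I)\le\rho\text{ for all such }I\},\qquad \rho=\ln\frac{4(N+1)k^2}{\delta}.
$$

**Theorem 3 (Adaptive Data).** *Let $\mathcal F$ be the IFR, DFR, IGFR, or regular class. There is a universal $C$ such that, with probability at least $1-\delta$, we have $F_0\in\mathcal A'$ and*
$$
\mathcal A'|_B\subseteq\mathcal B\big(F_0,Cm\rho\ln(2N)\big)|_B\qquad\text{for all }m\ge1\text{ and }|B|\le m.
$$
*Consequently, Theorem 2 holds with $\mathcal A'$ in place of $\mathcal A(r)$ and with this radius.*

## 6. Case Studies

Chan et al. (2026) report similar numerical performance in pricing and maintenance. We show that the two problems differ in what can be guaranteed.

### 6.1. Monopolistic Pricing

Let $l\ge0$, and let the admissible prices form a compact set $P\subset[l,u]$ that meets $(l,u)$. With revenue $\mathcal R(p;F)=p(1-F(p))$, the loss is one minus the revenue ratio:
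$$
L(p,F)=1-\frac{\mathcal R(p;F)}{\max_{p'\in P}\mathcal R(p';F)}.
$$
This loss is 2-local, and the problem is scalar because revenue is continuous and log-concave. Theorem 2 and Corollary 1 therefore apply.

For a finite menu $P\subset(l,u)$, the certificates are found by maximizing $t_G(p')-t_G(p)$ for each pair of prices. By Lemma 1, this takes $|P|^2$ convex programs with at most $k+2$ free variables each.

The next example consists of a local price experiment and one observation at a deep discount.

**Proposition 3 (Plug-In Pricing).** *Let $P=[l,u]=[0,3]$. Let $F_0$ have failure rate $3/4$ on $[0,1)$, $1$ on $[1,2)$, and $1/(3-x)$ on $[2,3)$. With $d=n^{-1/4}$, take knots $\frac12,1,1+d,1+2d$ and sample sizes $1,n,n,n$. As $n\to\infty$:*

*(a) Algorithm 1 with $\delta=1/N$ has loss $O(N^{-1/2}\ln N)$ with probability at least $1-1/N$;*

*(b) the optimal price for the IFR maximum likelihood estimate has loss $\Omega(N^{-1/4})$ with probability bounded away from zero.*

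### 6.2. Preventive Maintenance

Let $c_f>c_p>0$ be the costs of replacement after and before failure. Replacement at age $\kappa\in(0,u]$ has the long-run cost rate and loss
$$
C(\kappa;F)=\frac{c_p+(c_f-c_p)F(\kappa)}{\int_0^\kappa(1-F(x))\,dx},\qquad L(\kappa,F)=1-\frac{\inf_{\kappa'}C(\kappa';F)}{C(\kappa;F)}.
$$
As in pricing, the action is one number and the objective is unimodal. Nevertheless, the analogue of Theorem 2 fails for every rule.

**Theorem 4 (Impossibility for Maintenance).** *Fix $c_f>c_p>0$ and the support $[0,6]$. Take $24M-1$ equidistant knots with $\lceil M^{3.4}\rceil$ observations each. For all large $M$ and every, possibly randomized, rule $\hat\kappa$, there is $F_0\in\mathcal F$ such that*
$$
\mathbb P_{F_0}\Big(L(\hat\kappa,F_0)>N^{0.01}\,V\big(F_0,N^{0.01}\big)\Big)\ge\tfrac13 .
$$

The proof hides a small change of curvature in each of $M$ blocks. For some patterns of curvature, the IFR constraint determines the cdf between the knots, and with it the cycle length. The oracle can exploit this. The data cannot reveal whether such a pattern is present.

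## 7. Conclusion

Noisy quantile data admit a single summary that matches the oracle for every local decision: the IFR distributions with nearly maximal likelihood. The maximum likelihood estimate alone does not have this property, and no summary extends it to age replacement.

Several questions remain. Our constants are large and unoptimized, so practical use calls for a sharper calibration of the radius. We have not treated the failure rate average and new better than used classes. Our lower bound concerns fixed designs only. Finally, Theorem 4 shows that maintenance needs a different benchmark, but does not identify it.

## References

Allouah A, Bahamou A, Besbes O (2023) Optimal pricing with a single point. *Management Sci.* 69:5866–5882.

Bahamou A, Besbes O, Mouchtaki O (2026) Fast revenue maximization. arXiv:2407.07316.

Banerjee M, Wellner JA (2001) Likelihood ratio tests for monotone functions. *Ann. Statist.* 29:1699–1731.

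Cai TT, Chen R, Zhu Y (2024) Estimation and inference for minimizer and minimum of convex functions: Optimality, adaptivity and uncertainty principles. *Ann. Statist.* 52. arXiv:2305.00164.

Cai TT, Low MG (2015) A framework for estimation of convex functions. *Statist. Sinica* 25:423–456.

Cai TT, Low MG, Xia Y (2013) Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41:722–750.

Chan TCY, Chen N, Fernandes C, Maaz M (2026) Estimating distributions with failure rate properties from noisy quantile data. arXiv:2607.13212.

Chardon H, Pathak R, Zhivotovskiy N (2026) Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chu CW, Ling HK, Yuan C (2026) Nonparametric estimation for a log-concave distribution function with interval-censored data. *Electron. J. Statist.* 20:2531–2585.

Donoho DL, Liu RC (1991) Geometrizing rates of convergence, II. *Ann. Statist.* 19:633–667.

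Doss CR (2019) Concave regression: Value-constrained estimation and likelihood ratio-based inference. *Math. Programming* 174:5–39.

Duchi JC, Glynn PW, Namkoong H (2021) Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.* 46:946–969.

Dümbgen L (2003) Optimal confidence bands for shape-restricted curves. *Bernoulli* 9:423–449.

Dümbgen L, Freitag S, Jongbloed G (2004) Consistency of concave regression with an application to current-status data. *Math. Methods Statist.* 13:69–81.

Hu J, Li J, Mehrotra S (2019) A data-driven functionally robust approach for simultaneous pricing and order quantity decisions with unknown demand function. *Oper. Res.* 67:1564–1585.

Lam H (2019) Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Oper. Res.* 67:1090–1105.

Marla L, Xu Y, Zhou B (2026) Offline learning of reserve prices from censored bids. arXiv:2611.06067.

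Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

van den Berg J, Kesten H (1985) Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22:556–569.

Wang Z, Glynn PW, Ye Y (2016) Likelihood robust optimization for data-driven problems. *Comput. Management Sci.* 13:241–261.

Zhang CH (2002) Risk bounds in isotonic regression. *Ann. Statist.* 30:528–555.

# Electronic Companion

## EC.1. Proofs for Section 3

**Proof of Lemma 1.** The conditions are necessary by the definitions of $\mathcal F$ and $\mathcal A(r)$. For sufficiency, follow Chan et al. (2026): interpolate $\tau$ linearly and append the tail $\tau_K+a\ln\frac{u-x}{u-z_K}$, with $a>0$ large enough to preserve concavity. The set is convex because the shape conditions are linear and each $\ell_i$ is concave. ∎

## EC.2. Proofs for Section 4

Below, "between" is meant pointwise, weakly, and in either order.

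**Lemma EC.1 (One Cell).** *Let $v$ (the base) and $w$ (the target) be concave and piecewise linear on $[b,b']$. There is a concave piecewise-linear $s$ between $v$ and $w$ with*
$$
s(b)=w(b),\quad s'(b+)\le w'(b+),\quad s(b')=w(b'),\quad s'(b'-)\ge w'(b'-).
$$
*Moreover, $[b,b']$ splits into at most seven intervals, on each of which $s$ is affine or equals $v$.*

**Proof.** Let $z=\min(v,w)$ and
$$
\sigma=\sup_{b<x\le b'}\frac{z(x)-w(b)}{x-b}.
$$
Since $z\le w$, we have $\sigma\le w'(b+)$. The ratio is non-decreasing on the first linear piece of $z$, so the supremum is attained at some $c>b$. The line $\Lambda(x)=w(b)+\sigma(x-b)$ satisfies $\Lambda\ge z$ and $\Lambda(c)=z(c)$.

Set $s_1=\Lambda$ on $[b,c]$ and $s_1=\min(\Lambda,v)$ on $[c,b']$. The two definitions agree at $c$, and the slope does not increase there. Hence $s_1$ is concave. On $[b,c]$, concavity of $w$ gives $z\le s_1\le w$. On $[c,b']$, we have $z\le s_1\le v$. Thus $s_1$ lies between $v$ and $w$ and meets the conditions at $b$. Since $\{v>\Lambda\}$ is an interval, at most three cut points separate the parts where $s_1=\Lambda$ from those where $s_1=v$.

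Apply the mirror-image construction at $b'$, with base $s_1$ and target $w$, to obtain $s$. This adds at most three cut points. Because $s$ lies between $s_1$ and $w$, it lies between $v$ and $w$ and retains the conditions at $b$. ∎

**Proof of Lemma 2.** All cdfs in $\mathcal F$ agree at $l$ and $u$, so assume $B\subset(l,u)$. Add two points $b_-<b_+$ of $(l,u)$ to $B$, chosen to enclose $B$ and all knots. On $[b_-,b_+]$, replace $t_{F_0}$ and $t_{F_1}$ by their linear interpolants through the knots and $B$. Call the results $f_0$ and $f_1$. They still define members of $\mathcal F$, and no value in the statement has changed.

*First pass.* Between each two consecutive points of $B$, apply Lemma EC.1 with base $f_0$ and target $f_1$. Join the pieces, use $f_1$ outside $[b_-,b_+]$, and call the result $g_0$. At each $b\in B$,
$$
g_0'(b-)\ge f_1'(b-)\ge f_1'(b+)\ge g_0'(b+),
$$
so $g_0$ is concave. Its slopes on $[b_-,b_+]$ lie between two slopes of $f_1$, so it is also monotone. Hence $g_0$ defines $G_0\in\mathcal F$, and $G_0=F_1$ on $B$. The function $g_0$ lies between $f_0$ and $f_1$. There are at most $7(m+1)$ intervals covering $[b_-,b_+]$, on each of which $g_0$ is affine or equals $f_0$.

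*Second pass.* On each of these intervals, $v=f_0+f_1-g_0$ is concave. Apply Lemma EC.1 there with base $v$ and target $f_0$. Join the pieces, and use $f_0$ outside $[b_-,b_+]$. As before, the result $g_1$ defines $G_1\in\mathcal F$. The interval endpoints include $B$, which proves (a).

Since $g_1$ lies between $v$ and $f_0$, the function $\psi=f_0+f_1-g_1$ lies between $g_0$ and $f_1$. This proves (b).

Finally, $[b_-,b_+]$ splits into at most $49(m+1)$ intervals of two kinds. Where $g_1$ is affine, $\psi-f_0=f_1-g_1$ is concave. Where $g_1=v$, the function $\psi-f_0=g_0-f_0$ is convex. A convex or concave function has at most four monotone pieces without a sign change. Since $196(m+1)\le400m$, (c) follows. ∎

**Proof of Lemma 3.** Let $\eta=\delta/(12k)$. Read each run from the end at which $|\psi-t_0|$ is largest. There are at most $4k$ choices of starting knot, direction, and sign $\pm$ of $\psi-t_0$. It suffices to treat one choice with failure probability $3\eta$.

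In this proof, $i$ indexes the individual Bernoulli observations $Y_i$, listed from the starting knot in the chosen direction. Let $p_i=\mathbb EY_i$ and $S_i=1-p_i>0$. The perturbed survival probabilities are $S_i(1\pm\alpha_i)$, where $\alpha_i\ge0$ is non-increasing in $i$ and is set to zero after the run ends.

Call $\alpha$ *feasible* for $i$ if $S_i(1\pm\alpha)\in[0,1]$. Its log-likelihood ratio is
$$
W_i(\alpha)=\ln(1+\alpha X_i),\qquad X_i=\pm(1-Y_i/p_i),
$$
with $0/0=0$. Note that $\mathbb E|X_i|\le2$. Let $H_i(\alpha)$ be the corresponding squared Hellinger distance. For $\theta\in[0,1]$,
$$
H_i(\alpha)\le\alpha S_i,\qquad \tfrac14\theta^2H_i(\alpha)\le H_i(\theta\alpha)\le\theta H_i(\alpha).\tag{EC.1}
$$
The last inequality is convexity. For the lower bound, put $q_\theta=p+\theta(q-p)$ and apply
$$
|\sqrt{q_\theta}-\sqrt p|=\frac{\theta|q-p|}{\sqrt{q_\theta}+\sqrt p}\ge\frac\theta2|\sqrt q-\sqrt p|
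$$
to the probabilities of both outcomes.

*Step 1: Extreme values.* Suppose the sign is $+$. With probability at least $1-\eta$, every observation with $S_i<\eta/N$ has $Y_i=1$. These observations then satisfy $W_i(\alpha)\le-\alpha S_i\le-H_i(\alpha)$, so we may delete this deterministic set of indices. For either sign, we now have $\alpha_i\le N/\eta$.

The indices with $\alpha_i<1/N$ contribute at most $1+\sum_i\ln(1+|X_i|/N)$ to $\sum_i(W_i+H_i)(\alpha_i)$. Since $\mathbb E\prod_i(1+|X_i|/N)\le e^2$, this is at most $3+\ln(1/\eta)$ with probability at least $1-\eta$. It remains to treat the initial segment on which $1/N\le\alpha_i\le N/\eta$.

*Step 2: One level.* Let $\beta_q=5^{1-q}N/\eta$ for $q=1,\dots,Q$, where $Q=O(\ln(N/\eta))$ is the first index with $\beta_Q\le1/(10N)$. If $2\beta_q$ is feasible for $i$, define
$$
\zeta_i(q)=\tfrac12W_i(\beta_q)+H_i(\beta_q),\qquad \nu_i(q)=2H_i(\beta_q).
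$$
Otherwise set both to zero. In the feasible case, $Z=e^{W_i/2}$ satisfies $Z\ge1/\sqrt2$, $\mathbb EZ=1-H_i$, and $\mathbb E(1-Z)^2\le2H_i$. The identity $1/Z=2-Z+(1-Z)^2/Z$ gives $\mathbb E(1/Z)\le1+4H_i$. In both cases, therefore,
$$
\mathbb Ee^{\zeta_i}\le1,\qquad\mathbb Ee^{-\zeta_i}\le e^{2\nu_i}.\tag{EC.2}
$$

For $0\le j\le j'$, put
$$
T_q(j,j')=\sum_{j<i\le j'}\zeta_i(q)-\sum_{i\le j}\nu_i(q).
$$
Fix $q$. Let $\Sigma_j=\sum_{i\le j}\nu_i$, $R_0=0$, and $R_j=(R_{j-1}+\zeta_j+\nu_j)_+$. Then $\max_{j\le j'}T_q(j,j')=R_{j'}-\Sigma_{j'}$.

By (EC.2), $\mathbb E\cosh(x+\zeta_j+\nu_j)\le e^{\nu_j}\cosh x$. Also, $\cosh(x_+)\le\cosh x$. Hence $e^{-\Sigma_j}\cosh R_j$ is a nonnegative supermartingale starting at one, and it is at least $\frac12e^{R_j-\Sigma_j}$. The supermartingale maximal inequality yields
$$
\mathbb P\Big(\max_{j\le j'}T_q(j,j')\ge z\Big)\le2e^{-z},\tag{EC.3}
$$
where the maximum is over both indices.

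*Step 3: All levels.* We use a sequential version of the disjoint-occurrence argument of van den Berg and Kesten (1985). Fix integers $z_1,\dots,z_Q\ge0$. Consider the event that some $0=j_0\le\dots\le j_Q$ has $T_q(j_{q-1},j_q)\ge z_q$ whenever $z_q\ge1$.

Define stopping times starting from $\sigma_0=0$. If $z_q=0$, let $\sigma_q=\sigma_{q-1}$. Otherwise, let $\sigma_q$ be the first $j'$ with $T_q(j,j')\ge z_q$ for some $j\in[\sigma_{q-1},j']$. On the event considered, induction gives $\sigma_q\le j_q<\infty$. Given a finite $\sigma_{q-1}$, the finiteness of $\sigma_q$ depends only on later observations. By independence and (EC.3), the event has probability at most $\prod_q2e^{-z_q}$.

Summing over the vectors with $\sum_qz_q\ge z$ gives at most
$$
e^{-z/2}\Big(\frac{2}{1-e^{-1/2}}\Big)^Q\le6^Qe^{-z/2}.
$$
Take $z=2\ln(6^Q/\eta)$, and round the positive parts of the $T_q$ down to integers. With probability at least $1-\eta$, we obtain $\sum_qT_q(j_{q-1},j_q)\le Q+z$ for all $0=j_0\le\dots\le j_Q$.

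Write $q_i=q$ for $j_{q-1}<i\le j_q$, and suppose that each $2\beta_{q_i}$ is feasible for $i$. By (EC.1), $\sum_{q>q_i}\nu_i(q)\le\frac12H_i(\beta_{q_i})$. Therefore
$$
\frac12\sum_{i\le j_Q}(W_i+H_i)(\beta_{q_i})\le\sum_{i\le j_Q}\Big[\zeta_i(q_i)-\sum_{q>q_i}\nu_i(q)\Big]=\sum_qT_q(j_{q-1},j_q)\le Q+z.\tag{EC.4}
$$

*Step 4: Rounding.* Let $U$ be uniform on $(0,1)$. If $\beta_{q+1}\le\alpha_i/10\le\beta_q$, set $\alpha_i^U=\beta_q$ when $U<(\alpha_i/10-\beta_{q+1})/(\beta_q-\beta_{q+1})$, and set $\alpha_i^U=\beta_{q+1}$ otherwise. For every $U$, this sequence is non-increasing and satisfies $\alpha_i/50\le\alpha_i^U\le\alpha_i/2$. Thus (EC.4) applies to it. Moreover, $\mathbb E_U\alpha_i^U=\alpha_i/10$.

Concavity and $W_i(0)=0$ give $W_i(\alpha_i^U)\ge(\alpha_i^U/\alpha_i)W_i(\alpha_i)$. Summing over the initial segment and using (EC.4) and (EC.1),
$$
\sum_iW_i(\alpha_i)\le10\,\mathbb E_U\sum_iW_i(\alpha_i^U)\le20(Q+z)-10^{-3}\sum_iH_i(\alpha_i).
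$$
Since $Q+z=O(\ln(2N/\delta))$, this and Step 1 prove the lemma. ∎

**Proof of Theorem 1.** Work on the event of Lemma 3. Almost surely, $\ell(F_0)$ is finite. Let $\Gamma=400mC_1\ln(2N/\delta)$, and choose $C_0$ so that $r\ge\Gamma+1$.

Take $F_1\in\mathcal A(r)$ and apply Lemma 2. At each knot, $\psi$ and $t_{G_1}$ lie between $t_{F_0}$ and $t_{F_1}$ and have the same sum as they do. Concavity of each $\ell_i$ gives
$$
\sum_i\ell_i(\psi(x_i))+\ell(G_1)\ge\ell(F_0)+\ell(F_1).
$$
Apply Lemma 3 on each run from Lemma 2(c). Since $t_{G_0}$ lies between $t_{F_0}$ and $\psi$ at the knots,
$$
\ell(F_1)-\ell(G_1)\le\Gamma-10^{-3}D(F_0,G_0).\tag{EC.5}
$$

If $F_1$ is chosen with $\ell(F_1)\ge\ell^*-1$, then (EC.5) gives $G_1\in\mathcal A(r)$. As $G_1=F_0$ on $B$, the first claim follows.

For any $F_1\in\mathcal A(r)$, the left side of (EC.5) is at least $-r$. Hence $D(F_0,G_0)\le1000(\Gamma+r)\le2000r$. As $G_0=F_1$ on $B$, the second claim follows. ∎

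**Proof of Theorem 2.** By Theorem 1, for every $a$ and $|B|\le m$,
$$
\lambda(a,B,F_0|_B)\le\sup_{G\in\mathcal A(r)}\lambda(a,B,G|_B)\le\sup_{G\in\mathcal B(F_0,2000r)}\lambda(a,B,G|_B).
$$
Take the supremum over $B$, and use that $\hat a$ minimizes $\bar L$. ∎

**Proof of Proposition 1.** For $G\in\mathcal B(F_0,\rho)$, let $I_G=\{a:L(a,G)\le\varepsilon\}$. If these sets were nonempty and intersected pairwise, the action $\sup_G\min I_G$ would belong to all of them. This would contradict $\varepsilon<V(F_0,\rho)$. Hence $I_{G_1}\cap I_{G_2}=\emptyset$ for some $G_1,G_2$.

The triangle inequality gives $D(G_1,G_2)\le4\rho\le\underline n/2$. Thus each $H_i=H(G_1(x_i),G_2(x_i))$ is at most $1/2$, and the data laws $P_1,P_2$ satisfy
$$
\sum\sqrt{P_1P_2}=\prod_i(1-H_i)^{n_i}\ge e^{-8\rho}.
$$
The two failure probabilities sum to at least $\sum\min(P_1,P_2)$. Le Cam's inequality $\sum\min(P_1,P_2)\ge\frac12(\sum\sqrt{P_1P_2})^2$ (Tsybakov 2009, Lemma 2.3) completes the proof. ∎

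**Proof of Corollary 1.** Proposition 1 forces $\varepsilon\ge V(F_0,\rho)$. Replicating the design multiplies $D$ by $K$, so Theorem 2 bounds the loss by $V(F_0,\rho)$. ∎

## EC.3. Proofs for Section 5

**Proof of Proposition 2.** Apply the proof of Lemma 2 to $-t_F$ for DFR, and to $t_F$ as a function of $\ln x$ for IGFR. The constructed functions are concave and monotone. Near the endpoints they coincide with members of the class, so they define members of the class. Both transformations preserve (a)–(c). The remaining proofs use no shape restriction. ∎

**Proof of Theorem 3.** *Coverage.* Fix a run $I$, and let $y=\sum_{i\in I}y_i$ and $\mu=\sum_{i\in I}n_iF_0(x_i)$. Successive conditioning and $1+p(z-1)\le e^{p(z-1)}$ give $\mathbb E[z^ye^{(1-z)\mu}]\le1$ for $z\ge0$.

Fix $a\in\{0,\dots,N\}$ and a sign for which $\sqrt{\mu_0}:=\sqrt a\pm\sqrt\rho$ is positive. Let $z=\sqrt{a/\mu_0}$. Suppose $y=a$ and $\mu_0$ lies between $a$ and $\mu$. Then $a\ln z\ge a-\sqrt{a\mu_0}$ and $(1-z)\mu\ge\mu_0-\sqrt{a\mu_0}$, so $z^ye^{(1-z)\mu}\ge e^\rho$. Markov's inequality and a union bound give
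$$
\mathbb P\big((\sqrt y-\sqrt\mu)^2>\rho\big)\le2(N+1)e^{-\rho}.
$$
The same bound holds for $n_I-y$ and $n_I-\mu$. The two squares sum to $2n_IH(\bar y_I,\bar F_{0,I})$. A union bound over runs shows that $F_0\in\mathcal A'$ with probability at least $1-\delta$.

*Inclusion.* Assume this event, and let $F_1\in\mathcal A'$. Then $n_IH(\bar F_{0,I},\bar F_{1,I})\le4\rho$ for all runs with $n_I>0$. Let $\Phi(s)=-1/s$ for the regular class and $\Phi(s)=\ln s$ otherwise.

Apply the first pass in the proof of Lemma 2 to $\Phi(1-F)$, transformed as in Proposition 2 if needed. This gives $G\in\mathcal F$ that equals $F_1$ on $B$ and lies between $F_0$ and $F_1$ at the knots. Put
$$
p_i=F_0(x_i),\quad s_i=1-p_i,\quad s_i'=1-G(x_i),\quad d_i=|s_i-s_i'|,\quad w_i=|\Phi(s_i)-\Phi(s_i')|.
$$
The knots split into $O(m)$ runs on which $w_i$ is monotone and $G-F_0$ is positive, negative, or zero throughout. Discard the runs of the last type.

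Cut the other runs whenever $p_i$, $s_i$, $s_i'$, or $w_i$ crosses a value $2^j/N$ with $0\le j\le3\log_2N+1$. This leaves $O(m\ln(2N))$ runs. On each, $\tilde p=p+1/N$ and $\tilde s=s+1/N$ are constant up to a universal factor. So is $\tilde d=d+1/N$, as the following two cases show.

- If $s$ or $s'$ is at most $1/N$ on the run, then $\tilde d\asymp\max(s,s')+1/N$.
- Otherwise, $w/d$ is the average of $\Phi'$ between $s$ and $s'$. It lies in $[1,N^2]$ and varies by a factor of at most four. Thus either $d\le w\le1/N$ throughout, or $d$ varies by a factor of at most eight.

For any probabilities $p,q$ with $s=1-p$ and $d=|p-q|$, we have $H(p,q)\asymp d^2/(p+d)+d^2/(s+d)$. Treating $d\ge1/N$ and $d<1/N$ separately gives
$$
H(p,q)+\frac1N\asymp\frac{\tilde d^{\,2}}{\tilde p+\tilde d}+\frac{\tilde d^{\,2}}{\tilde s+\tilde d}+\frac1N .
$$
Apply this both at each knot of a run $I$ and to the averages over $I$. The constant sign makes $|\bar G_I-\bar F_{0,I}|$ the weighted average of the $d_i$. Hence, for a universal $C'$,
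$$
\sum_{i\in I}n_iH(F_0(x_i),G(x_i))\le C'n_I\big[H(\bar F_{0,I},\bar G_I)+1/N\big]\le C'(4\rho+1).
$$
The last step holds because $\bar G_I$ lies between $\bar F_{0,I}$ and $\bar F_{1,I}$. Summing over runs proves the inclusion. The oracle inequality follows as in Theorem 2. ∎

## EC.4. Proofs for Section 6

**Proof of Proposition 3.** (a) Let $G\in\mathcal B(F_0,r)$ with $r=O(\ln n)$. At the last three knots, $t_G$ is within $\xi=O(\sqrt{\ln n/n})$ of the line $-\frac34-(p-1)$. Every $p$ lies outside the interior of one of the two short gaps. Extrapolating from that gap by concavity gives
$$
t_G(p)\le-\tfrac34-(p-1)+\xi\big(3+2|p-1|/d\big).
$$
Since $\ln p-(p-1)\le-(p-1)^2/18$ on $(0,3]$,
$$
\ln\frac{\mathcal R(p;G)}{\mathcal R(1;G)}\le-\frac{(p-1)^2}{18}+\frac{2\xi|p-1|}{d}+4\xi\le\frac{18\xi^2}{d^2}+4\xi=O\Big(\frac{\ln n}{\sqrt n}\Big).
$$
This bounds $V(F_0,r)$, and Theorem 2 applies.

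(b) With probability $e^{-3/8}$ we have $y_1=0$, so that $\ell_1(\tau_1)=\tau_1$. Condition on this event. Relax the likelihood problem by keeping only the concavity constraint at $x_2$, which reads $\tau_1\le\tau_2+(\tau_2-\tau_3)/(2d)$. This constraint binds. With probability tending to one, the unique relaxed solution has
$$
\hat F(x_2)=\frac{y_2}{n+1+1/(2d)},\qquad\hat F(x_3)=\frac{y_3}{n-1/(2d)},\qquad\hat F(x_4)=\frac{y_4}{n}.
$$
Since $1/d=o(\sqrt n)$, the variables $Z_i=\sqrt n(\hat\tau_i-t_0(x_i))$, $i=2,3,4$, converge to independent nondegenerate centered normals. Thus the event
$$
|Z_2|<1,\qquad 1<Z_2-Z_3<2<Z_3-Z_4
$$
has probability bounded away from zero.

On this event, the fitted failure rate is $\frac12+o(1)$ on $[0,\frac12]$. It is $\hat h=1+d(Z_2-Z_3)$ on $[\frac12,1+d]$, and it is larger on the next gap. The relaxed solution is therefore IFR and is the maximum likelihood estimate. Its unique optimal price is $1/\hat h\le1-d/2$. True log-revenue has slope at least $1/4$ on $(0,1)$, so the loss is at least $1-e^{-d/8}$. ∎

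**Proof of Theorem 4.** Rescale costs so that $c_f-c_p=1$, and write $c=c_p$ and $\theta=c/12$. Implicit constants depend only on $c$. The knot spacing is $\Delta=1/(4M)$. Let $n=\lceil M^{3.4}\rceil$, so that $N\asymp M^{4.4}$. Set
$$
r=N^{0.01},\qquad\omega=\sqrt{r/N}\asymp M^{-2.178},\qquad s=M^{-0.05},\qquad\gamma=sM^{-2}.
$$
Then $\omega/s^2=o(\gamma)$ and $N^{0.01}=o(1/s)$. Write $h_G$ for the failure rate of $G$, and $A_G(\kappa)=\int_0^\kappa(1-G)$.

*Step 1: The distributions.* Divide $[1,2]$ into $M$ blocks of four gaps each. For $\epsilon\in\{-1,1\}^M$, define the failure rate of $F_\epsilon$ as follows.

- On $[0,1]$, it equals $\theta$.
- In block $j$, it jumps at the three interior knots by $\frac\theta M\big(\frac{1-\epsilon_j}4,\frac{1+\epsilon_j}2,\frac{1-\epsilon_j}4\big)$, and is otherwise constant.
- It equals $2\theta$ on $[2,3)$, $\eta$ on $[3,4)$, $\eta+1$ on $[4,5)$, and $(\eta+1)/(6-x)$ on $[5,6)$.

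Define $\bar F$ in the same way with $\epsilon=0$. The level $\eta$ is determined by $c+\bar F(3)-\eta A_{\bar F}(3)=\gamma$. For large $M$ we have $3\theta\le\eta=O(1)$, so these cdfs are IFR.

Obtain $F^*$ from $\bar F$ by replacing the three jumps in each block with two jumps of size $\theta/(2M)$, at the midpoints of the two middle gaps. Then $F^*=\bar F$ at every knot. The difference $t_{F^*}-t_{\bar F}$ consists of $2M$ triangles of width $\Delta$ and height $\theta\Delta/(8M)$. Hence $A_{F^*}(3)-A_{\bar F}(3)\asymp M^{-2}$.

In block $j$, the difference $t_{F_\epsilon}-t_{\bar F}$ is a triangle over the two middle gaps, with signed height $\epsilon_jb$, where $b=\theta\Delta/(4M)$. For uniform $\epsilon$, the variable $A_{F_\epsilon}(3)-A_{\bar F}(3)$ therefore has mean $O(M^{-4})$ and variance $O(M^{-5})$. Call $\epsilon$ *typical* if this variable is at most $M^{-2.4}$ in absolute value. By Chebyshev's inequality, a fraction $1-o(1)$ of sign vectors is typical.

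*Step 2: The cost of a wrong choice.* Let $J_G(\kappa)=c+G(\kappa)-\eta A_G(\kappa)$. Then
$$
C(\kappa;G)=\eta+\frac{J_G(\kappa)}{A_G(\kappa)},\qquad J_G'=(h_G-\eta)(1-G).
$$
For each cdf in Step 1, $J$ is constant on $[3,4]$ and is minimized there.

For typical $F_\epsilon$, this minimum is $\gamma(1+o(1))$. Every $\kappa\le3.5$ then has $C(\kappa)\ge C(3.5)\ge C(4)+\Omega(\gamma)$, so its loss is $\Omega(\gamma)$.

For $F^*$, the minimum is negative and of order $M^{-2}$. Every $\kappa\ge3.5$ then has $C(\kappa)\ge C(3.5)\ge C(3)+\Omega(M^{-2})$, so its loss is $\Omega(\gamma/s)$.

*Step 3: The neighborhoods.* Let $F$ be $F_\epsilon$ or $\bar F$, and let $G\in\mathcal B(F,r)$. Note that $\mathcal B(\bar F,r)=\mathcal B(F^*,r)$. On $[0,5]$, $1-F$ is bounded away from zero, and $r/n\to0$. The errors $\xi_i=|t_G(x_i)-t_F(x_i)|$ at the knots in $[0,5]$ therefore satisfy $\sum\xi_i^2=O(r/n)$. By Cauchy–Schwarz,
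$$
\Delta\sum\xi_i=O(\omega).\tag{EC.6}
$$

By (EC.6), each outer third of an interval of length $s$ in $[0,5]$ contains a knot with error $O(\omega/s)$. If $h_F$ is constant on the interval, the secant slope of $-t_G$ between these knots is within $O(\omega/s^2)=o(\gamma)$ of that constant. Apply this on both sides of $3$ and of $4$. Since $h_G$ is non-decreasing,
$$
\begin{aligned}
h_G&\le2\theta+o(\gamma)\ \text{ on }(0,3-s),& h_G&\ge\eta-o(\gamma)\ \text{ on }(3+s,6),\\
h_G&\le\eta+o(\gamma)\ \text{ on }(0,4-s),& h_G&\ge\eta+1-o(\gamma)\ \text{ on }(4+s,6).
\end{aligned}\tag{EC.7}
$$
In particular, $J_G$ varies by $o(\gamma)$ on $[3+s,4-s]$.

Next consider a gap in $[0,4]$. Let $\xi$ be the largest error at the endpoints of this gap and of its neighbors. The chord bound gives $t_G\ge t_F-\xi$ on the gap. Extrapolating from a neighboring gap gives $t_G\le t_F+\Delta\chi+3\xi$, where $\chi$ is the jump of $h_F$ at the shared knot.

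For $F_\epsilon$, no two adjacent knots both carry jumps, so the neighbor can be chosen with $\chi=0$. For $\bar F$, it can be chosen with $\chi\le\theta/M$. By (EC.6), some knot in $[3.4,3.6]$ has error $O(\omega)$. Integrate the two bounds up to that knot and use (EC.6) again. On all of $[3+s,4-s]$, we obtain
$$
J_G=\gamma(1+o(1))\ \text{ for typical }F_\epsilon,\qquad -O(M^{-2})\le J_G\le2\gamma\ \text{ for }\bar F.\tag{EC.8}
$$

*Step 4: The benchmarks.* For an action $\kappa^\circ$ with cost $\lambda=C(\kappa^\circ;G)$,
$$
\lambda-C(\kappa;G)=\frac1{A_G(\kappa)}\int_{\kappa^\circ}^{\kappa}(\lambda-h_G)(1-G).\tag{EC.9}
$$
For $\kappa\ge2$, $A_G(\kappa)$ is bounded away from zero. In both cases below, $\lambda=\eta+o(1)$ is bounded away from zero as well.

For typical $F_\epsilon$, take $\kappa^\circ=4-s$. By (EC.8), $\lambda-\eta\asymp\gamma$. By (EC.7), the expression (EC.9) is nonpositive for $\kappa<\kappa^\circ$. To the right of $\kappa^\circ$, the integrand is at most $O(\gamma)$, and it is negative beyond $4+s$. Hence
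$$
V(F_\epsilon,r)=O(s\gamma).
$$

For $F^*$, take $\kappa^\circ=3+s$, so that $-O(M^{-2})\le\lambda-\eta\le O(\gamma)$. To the right of $\kappa^\circ$, the integrand is at most $O(\gamma)$. To the left, $h_G-\lambda$ is at most $O(M^{-2})$ on $[3-s,3+s]$ and at most $-\theta/2$ before $3-s$. Thus (EC.9) is at most $O(sM^{-2})$ for $2\le\kappa<\kappa^\circ$, and it is negative for $\kappa<2$. Hence
$$
V(F^*,r)=O(\gamma).
$$

In both cases, the loss in Step 2 is positive and exceeds the benchmark by a factor $\Omega(1/s)$. For large $M$, this factor is greater than $N^{0.01}$.

*Step 5: Indistinguishability.* Let $\bar P$ be the law of the data under $F^*$, which is also their law under $\bar F$. Let $P_{\rm mix}$ be their law under $F_\epsilon$ with uniform $\epsilon$. The two laws differ only at the middle knots of the blocks, and each is a product over blocks.

Let $\alpha,\alpha'$ be independent and uniform on $\{e^{b}-1,e^{-b}-1\}$. At a middle knot, put $w=(1-\bar F)/\bar F=O(1)$. The mixture likelihood ratio at that knot has second moment
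$$
\mathbb E(1+w\alpha\alpha')^n\le\mathbb Ee^{nw\alpha\alpha'}=1+O(n^2b^4),
$$
because $\mathbb E\alpha=O(b^2)$ and $nb^2\to0$. Since $Mn^2b^4\asymp M^{-0.2}$, we get $\chi^2(P_{\rm mix}\,\|\,\bar P)\to0$. The total variation distance therefore tends to zero.

If $\bar P(\hat\kappa\ge3.5)\ge1/2$, take $F_0=F^*$. Otherwise $P_{\rm mix}(\hat\kappa<3.5)\ge1/2-o(1)$. Some typical $\epsilon$ then has $\mathbb P_{F_\epsilon}(\hat\kappa<3.5)\ge1/3$, and we take $F_0=F_\epsilon$. In either case, Steps 2 and 4 give the claim. ∎
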